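# A SHORT PROOF OF AN EXISTENCE THEOREM FOR BILEVEL STRONG VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capătă proved that a bilevel strong vector equilibrium problem on a compact convex set, with an antimonotone lower level bifunction, is solvable under suitable semicontinuity, convexity and generalized monotonicity assumptions. We prove this theorem at full strength by applying Fan's lemma once, to an operator that treats both levels together. No regularization or passage to the limit is needed. The same argument proves her second existence theorem when the lower level bifunction is also cone-convex in its second argument. An example shows that this extra assumption cannot be omitted.

**Keywords.** Bilevel equilibrium problem; Strong vector equilibrium problem; KKM-operator; Essential quasimonotonicity; Antimonotone bifunction.

## 1. INTRODUCTION

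Given a set $K$ and a bifunction $\varphi:K\times K\to\mathbb R$, the *equilibrium problem* asks for a point $\bar x\in K$ with

$$\varphi(\bar x,y)\ge 0,\quad\text{for all } y\in K.$$

It goes back to the minimax inequality of Fan [1], and it gives a common format for optimization, variational inequalities and games [2]. When $\varphi$ takes values in a space $Y$ ordered by a cone $C$, the requirement $\varphi(\bar x,y)\notin -C\setminus\{0_Y\}$ defines a *strong vector equilibrium problem*. Using $-\operatorname{int}C$ instead gives the *weak* one.

In a bilevel problem, the feasible set is itself the solution set of an equilibrium problem. Scalar problems of this kind were studied by Moudafi [3] and by Chen, Cho and Wan [4], and the related sequential problems by Bianchi, Konnov and Pini [5]. Chadli, Ansari and Al-Homidan [6] treated weak vector problems by Tikhonov regularization, and Capătă [7] carried that method over to strong ones.

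The main theorem of [7] is its Theorem 3.1, and the only earlier proof known to us is the original one. That proof solves a regularized problem for each $\varepsilon>0$ by Fan's lemma, takes a cluster point of the solutions, and passes to the limit separately at each level. A natural alternative is to work level by level. One then needs an existence theorem for the lower level, a proof that its solution set is compact and convex, and a second existence theorem on that set.

The goal of this paper is a proof that avoids both procedures. We start from the sets customarily used for the dual, or Minty, form of the lower level problem (see [8, 9]). We add the upper level inequality only to those sets whose index solves the lower level problem. A sign argument shows that the resulting family has the KKM property, and any common point solves the bilevel problem. The scalarization is taken from [7], and the passage between a problem and its dual is standard [2, 9]. Our contribution is the choice of the family and the verification of its KKM property.

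Section 2 collects the definitions and derives Fan's lemma from Brouwer's fixed point theorem. Section 3 proves the main theorem. It also shows that [7, Theorem 3.2] fails as printed, and proves it with the missing convexity assumption restored. Sections 4 and 5 briefly recover the applications to vector optimization and to saddle points.

## 2. PRELIMINARIES

Throughout, $X$ and $Y$ are real Hausdorff topological vector spaces, $K\subseteq X$ is nonempty and convex, and $C\subseteq Y$ is a closed convex cone. If $C=\{0_Y\}$, every point of $K$ solves each vector problem below, so we assume that $C\ne\{0_Y\}$. With $Y^*$ the topological dual of $Y$, put

$$C^\sharp=\{c^*\in Y^*\mid c^*(c)>0\text{ for all }c\in C\setminus\{0_Y\}\}.$$

For $c^*\in C^\sharp$ and $v\in Y$,

$$c^*(v)\ge0\quad\text{implies}\quad v\notin -C\setminus\{0_Y\}. \tag{2.1}$$

We use the terminology of [7].

**Definition 2.1.** A function $F:K\to Y$ is called:

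- (i) *$C$-upper semicontinuous* at $x_0$ if, for each neighbourhood $V$ of $F(x_0)$, we have $F(x)\in V-C$ for all $x\in K$ near $x_0$;
- (ii) *properly $C$-upper semicontinuous* at $x_0$ if, for each $c\in C\setminus\{0_Y\}$, we have $F(x)\in F(x_0)+c-(C\setminus\{0_Y\})$ for all $x\in K$ near $x_0$;
- (iii) *$C$-convex* if $tF(x)+(1-t)F(y)-F(tx+(1-t)y)\in C$ for all $x,y\in K$ and $t\in[0,1]$.

Replacing $F$ by $-F$ defines the two kinds of $C$-lower semicontinuity and $C$-concavity. If no point is named, semicontinuity is required at every point. We write "(properly)" when either kind may be assumed.

Let $c^*\in C^\sharp$. If $F$ is $C$-convex, then $c^*\circ F$ is convex. If $F$ is (properly) $C$-upper semicontinuous at $x_0$, then $c^*\circ F$ is upper semicontinuous at $x_0$. Indeed, given $\tau>0$, take $V=\{v\mid c^*(v)<c^*(F(x_0))+\tau\}$ in (i), or $c$ with $c^*(c)=\tau$ in (ii). In both cases $c^*(F(x))<c^*(F(x_0))+\tau$ near $x_0$.

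**Definition 2.2.** A bifunction $G:K\times K\to Y$ is *$C$-antimonotone* if $G(x,y)+G(y,x)\in C$ for all $x,y\in K$. It is *$C$-monotone* if $-G$ is $C$-antimonotone.

**Definition 2.3** (see [10])**.** A bifunction $g:K\times K\to\mathbb R$ is *essentially quasimonotone* if every convex combination $z=\sum_{i=1}^n\lambda_iy_i$ of points of $K$ satisfies

$$\sum_{i=1}^n\lambda_i\,g(y_i,z)\le0. \tag{2.2}$$

This is the inequality used in [7, (3.3)], although [7, Definition 2.5] prints the sum without the factors $\lambda_i$. Our results cover that reading too. If $g$ vanishes on the diagonal, the unweighted inequality with $(\lambda_1,\lambda_2)=(1,0)$ gives $g\le0$ everywhere, and (2.2) follows.

Our only tool is the compact case of Fan's lemma. For completeness, we include its classical proof by a partition of unity (cf. Browder [12]).

**Lemma 2.1** (Fan [11])**.** *Let $K$ be compact, and let $T:K\to2^K$ have closed values. Suppose that $T$ is a KKM-operator, that is, every convex combination of points $y_1,\dots,y_n\in K$ lies in $\bigcup_{i=1}^nT(y_i)$. Then $\bigcap_{y\in K}T(y)\neq\emptyset$.*

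*Proof.* Otherwise, finitely many relatively open sets $K\setminus T(y_i)$, $1\le i\le n$, cover $K$. Choose continuous functions $\beta_i:K\to[0,1]$ with sum $1$ such that $\beta_i=0$ on $T(y_i)$. By Brouwer's theorem, the continuous self-map $\lambda\mapsto\big(\beta_i(\sum_j\lambda_jy_j)\big)_{i=1}^n$ of the unit simplex has a fixed point $\lambda$. The point $z=\sum_j\lambda_jy_j$ is a convex combination of those $y_i$ with $\lambda_i=\beta_i(z)>0$. It lies in none of the corresponding sets $T(y_i)$, a contradiction. $\square$

## 3. MAIN RESULTS

Given $\Phi,\psi:K\times K\to Y$, the solution set of the lower level problem is

$$S_\psi=\{x\in K\mid \psi(x,y)\notin-C\setminus\{0_Y\}\text{ for all }y\in K\},$$

and the bilevel problem reads:

$$(BSVEP)\qquad\text{find }\bar x\in S_\psi\text{ with }\Phi(\bar x,y)\notin-C\setminus\{0_Y\}\text{ for all }y\in S_\psi.$$

With proper semicontinuity in (i) and (ii), the following statement is [7, Theorem 3.1].

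**Theorem 3.1.** *Let $K$ be nonempty, convex and compact. Assume that:*

- *(i) $\Phi(\cdot,y)$ is (properly) $C$-upper semicontinuous, $\Phi(x,\cdot)$ is $C$-convex and $\Phi(x,x)\in C$, for all $x,y\in K$;*
- *(ii) $\psi$ is $C$-antimonotone, $\psi(x,\cdot)$ is (properly) $C$-lower semicontinuous and $\psi(x,x)=0_Y$, for all $x\in K$;*
- *(iii) $\psi(y,x)\in-C$ whenever $x,y\in K$ and $\psi(x,y)\notin-C\setminus\{0_Y\}$;*
- *(iv) $c^*\circ\psi$ is essentially quasimonotone for some $c^*\in C^\sharp$.*

*Then (BSVEP) has a solution.*

*Proof.* Put $f=c^*\circ\Phi$ and $g=c^*\circ\psi$. Antimonotonicity gives $g(u,v)\ge-g(v,u)$. Hence, for each $u\in K$,

$$g(\cdot,u)\le0\text{ on }K\quad\text{implies}\quad g(u,\cdot)\ge0\text{ on }K. \tag{3.1}$$

If $y\in S_\psi$, then $g(\cdot,y)\le0$ by (iii), and therefore

$$g(y,\cdot)\ge0\text{ on }K,\quad\text{for all }y\in S_\psi. \tag{3.2}$$

For $y\in K$, define

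$$T(y)=\begin{cases}\{x\in K\mid g(y,x)\le0\}, & \text{if } y\notin S_\psi,\\[2pt] \{x\in K\mid g(y,x)\le0\text{ and }f(x,y)\ge0\}, & \text{if } y\in S_\psi.\end{cases}$$

These sets are closed, because $g(y,\cdot)$ is lower semicontinuous and $f(\cdot,y)$ is upper semicontinuous.

Step 1. *$T$ is a KKM-operator.* Suppose that a convex combination $z=\sum_i\lambda_iy_i$ lies in none of the sets $T(y_i)$. We may assume that all $\lambda_i>0$. Each number $g(y_i,z)$ is nonnegative: by (3.2) if $y_i\in S_\psi$, and by $z\notin T(y_i)$ otherwise. By (iv), their weighted sum is at most $0$, so they all vanish. Now $z\notin T(y_i)$ forces $y_i\in S_\psi$ and $f(z,y_i)<0$, for every $i$. Then (i) gives the contradiction

$$0\le f(z,z)\le\sum_i\lambda_if(z,y_i)<0.$$

Step 2. *A common point is a solution.* By Lemma 2.1, there is $\bar x\in\bigcap_{y\in K}T(y)$. Since $g(\cdot,\bar x)\le0$, relations (3.1) and (2.1) give $\bar x\in S_\psi$. Since $f(\bar x,y)\ge0$ for all $y\in S_\psi$, relation (2.1) shows that $\bar x$ solves (BSVEP). $\square$

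**Remark 3.1.** The proof does not need to know beforehand that $S_\psi$ is nonempty, closed or convex. From (i), it uses only that $f(\cdot,y)$ is upper semicontinuous, $f(x,\cdot)$ is convex and $f(x,x)\ge0$.

A tool as strong as Brouwer's theorem is unavoidable, since Theorem 3.1 contains it. Indeed, let $h$ be a continuous self-map of a compact convex set $K\subseteq\mathbb R^n$. Take $Y=\mathbb R$, $C=\mathbb R_+$, $\psi=0$ and $\Phi(x,y)=\langle x-h(x),y-x\rangle$. Testing a solution $\bar x$ against $y=h(\bar x)$ gives $h(\bar x)=\bar x$.

The second existence result of Capătă, [7, Theorem 3.2], uses ordinary $C$-semicontinuity and requires $\Phi(x,x)=0_Y$. It replaces antimonotonicity by $C$-monotonicity together with the condition

$$t\in[0,1]\mapsto\psi(ty+(1-t)x,y)\ \text{ is $C$-upper semicontinuous at }0,\quad\text{for all }x,y\in K. \tag{3.3}$$

Its proof also uses the $C$-convexity of $\psi(x,\cdot)$, which its statement omits. Without that assumption the conclusion can fail.

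**Example 3.1.** Let $K=[0,1]$, $Y=\mathbb R$, $C=\mathbb R_+$, $\Phi=0$ and $\psi(x,y)=-|x-y|$. The bifunction $\psi$ is continuous and vanishes on the diagonal. Being nonpositive, it is $C$-monotone and satisfies (iii) and (iv). Thus all printed hypotheses of [7, Theorem 3.2] hold, but $S_\psi=\emptyset$. Since $\psi(\cdot,y)$ is concave, the example also applies to [7, Corollary 3.2].

Once convexity is restored, the proof above applies, and $C$-monotonicity is not needed.

**Theorem 3.2.** *Let $K$ be nonempty, convex and compact. Assume (i), (iii) and (iv) of Theorem 3.1, together with:*

- *(ii′) $\psi$ satisfies (3.3), $\psi(x,\cdot)$ is $C$-lower semicontinuous and $C$-convex, and $\psi(x,x)=0_Y$, for all $x\in K$.*

*Then (BSVEP) has a solution.*

*Proof.* In the preceding proof, antimonotonicity served only to obtain (3.1). Here (3.1) follows from Minty's classical argument (see [2]). Suppose that $g(\cdot,u)\le0$, let $v\in K$, and put $u_t=tv+(1-t)u$ for $0<t\le1$. Then

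$$0=g(u_t,u_t)\le t\,g(u_t,v)+(1-t)\,g(u_t,u)\le t\,g(u_t,v).$$

By (3.3), $g(u,v)\ge\limsup_{t\downarrow0}g(u_t,v)\ge0$. The rest of the proof is unchanged. $\square$

The next corollary uses two known sufficient conditions for (iv), from [7, Corollary 3.1] and [13, Proposition 1].

**Corollary 3.1.** *In Theorems 3.1 and 3.2, assumption (iv) may be replaced by $C^\sharp\ne\emptyset$ together with either of the following:*

- *(a) $\psi$ is $C$-concave in its first argument;*
- *(b) $\psi$ is $C$-monotone, and $C$-convex in its second argument.*

*Proof.* Take any $c^*\in C^\sharp$, put $g=c^*\circ\psi$, and let $z=\sum_i\lambda_iy_i$ be a convex combination. In case (a), $\sum_i\lambda_ig(y_i,z)\le g(z,z)=0$. In case (b), $\sum_i\lambda_ig(y_i,z)\le-\sum_i\lambda_ig(z,y_i)\le-g(z,z)=0$. $\square$

## 4. PARETO OPTIMIZATION OVER THE SOLUTIONS OF A VARIATIONAL INEQUALITY

The reductions in this section and the next are those of [7]. We first check that the added convexity assumption costs nothing in [7, Theorem 4.1].

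Let $\varphi:K\to Y$ and $A:K\to\mathcal L(X,Y)$, where $\mathcal L(X,Y)$ is the space of continuous linear maps. Put

$$S_A=\{x\in K\mid\langle A(x),y-x\rangle\notin-C\setminus\{0_Y\}\text{ for all }y\in K\}.$$

**Theorem 4.1.** *Let $K$ be nonempty, convex and compact, let $C^\sharp\ne\emptyset$, and let $\varphi$ be $C$-lower semicontinuous and $C$-convex. Assume that, for all $x,y\in K$:*

- *(i) $\langle A(y)-A(x),y-x\rangle\in C$;*
- *(ii) $t\in[0,1]\mapsto\langle A(ty+(1-t)x),y-x\rangle$ is $C$-upper semicontinuous at $0$;*
- *(iii) $\langle A(y),y-x\rangle\in C$ whenever $\langle A(x),y-x\rangle\notin-C\setminus\{0_Y\}$.*

*Then some $\bar x\in S_A$ satisfies $(\varphi(S_A)-\varphi(\bar x))\cap(-C)=\{0_Y\}$.*

*Proof.* Take $\Phi(x,y)=\varphi(y)-\varphi(x)$ and $\psi(x,y)=\langle A(x),y-x\rangle$. Then $\psi$ is $C$-monotone, and $\psi(x,\cdot)$ is continuous and affine. The function in (3.3) is $1-t$ times the function in (ii), so (3.3) holds because scalar multiplication is continuous and $C$ is a cone. Assumption (iii) is condition (iii) of Theorem 3.1. Apply Theorem 3.2 with Corollary 3.1(b). $\square$

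## 5. RESTRICTED STRONG SADDLE POINTS

Let $K=X_1\times X_2$, $\varphi:K\to Y$ and $\psi:K\times K\to Y$.

**Definition 5.1** ([7])**.** A pair $(\bar x_1,\bar x_2)\in S_\psi$ is a *restricted strong $C$-saddle point* of $\varphi$ if

$$\varphi(\bar x_1,y_2)-\varphi(\bar x_1,\bar x_2)\notin-C\setminus\{0_Y\}\quad\text{whenever }(\bar x_1,y_2)\in S_\psi,$$

$$\varphi(\bar x_1,\bar x_2)-\varphi(y_1,\bar x_2)\notin-C\setminus\{0_Y\}\quad\text{whenever }(y_1,\bar x_2)\in S_\psi.$$

The following result contains [7, Theorem 5.1]. It also contains [7, Theorem 5.2] when $\psi(x,\cdot)$ is assumed to be $C$-convex there.

**Theorem 5.1.** *Let $X_1$ and $X_2$ be nonempty compact convex subsets of real Hausdorff topological vector spaces. Assume that:*

- *(i) $\varphi(\cdot,x_2)$ is (properly) $C$-upper semicontinuous and $C$-concave, for all $x_2\in X_2$;*
- *(ii) $\varphi(x_1,\cdot)$ is (properly) $C$-lower semicontinuous and $C$-convex, for all $x_1\in X_1$;*
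- *(iii) $\psi$ satisfies the conditions imposed on it in Theorem 3.1, or those in Theorem 3.2.*

*Then a restricted strong $C$-saddle point of $\varphi$ exists.*

*Proof.* Put $\Phi(x,y)=\varphi(x_1,y_2)-\varphi(y_1,x_2)$. Then $c^*\circ\Phi$ is upper semicontinuous in $x$, convex in $y$, and zero on the diagonal. By Remark 3.1, the proof of Theorem 3.1 or 3.2 gives a solution $\bar x$ of (BSVEP). Testing it against the points $(\bar x_1,y_2)$ and $(y_1,\bar x_2)$ of $S_\psi$ yields the two required relations. $\square$
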